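# The Computational Complexity of Exact Mean-Square Stability Analysis of the LMS Algorithm with Moving Average Input

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact expectation analysis finds the stable step sizes of the least mean squares (LMS) algorithm without the independence assumption, but the number of equations it needs grows very rapidly. This paper shows that, under standard complexity assumptions, no efficient method can replace it in general. The input is a moving average, with $M$ coefficients, of an i.i.d. symmetric driving signal that is Gaussian, Laplacian or finitely valued. Deciding mean-square stability in this model is proved to be PSPACE-complete. For one adaptive coefficient and a four-valued driving signal given with the instance, it is PSPACE-hard even to approximate, within a factor $M^{1/2-\varepsilon}$, the largest bound below which all step sizes are stable. In that setting the stable step sizes need not form an interval. For Gaussian input and each fixed filter length, approximating the same bound to relative accuracy $M^{-\varepsilon}$ is NP-hard. The results cover sufficient-order and deficient-length filters with measurement noise of positive variance. They are worst-case results in which $M$ grows, and no hardness is claimed for white input.

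## 1. Introduction

The LMS algorithm is a standard tool for system identification, equalization and echo cancellation [2]. Its designer must choose a step size $\beta$ that gives fast adaptation while keeping the mean-squared error (MSE) bounded. A central task of any stochastic model is therefore to supply the bound $\beta_{\max}$ below which every step size is safe.

Classical models obtain this bound from the *independence assumption* (`IA`), which treats successive input vectors as independent. A tapped-delay line violates `IA`. The exact expectation analysis of Florian and Feuer [3] and Douglas and Pan [4] avoids it by tracking joint moments of the coefficients and the input samples.

Lara, Tarrataca and Haddad [1] extended this analysis to deficient-length filters. In one of their three-coefficient examples, `IA` gives the bound $0.186$ and the exact analysis gives $0.085$. However, seven coefficients can already require more than a million equations. They close by proposing to seek a simpler analysis that does not reduce to the classical one.

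Other approaches give up exactness. Nascimento and Sayed [5] extract a sufficient condition from an exponentially large state equation, and Butterweck [6] develops an approximate theory of long filters. General stability theorems for dependent data concern sufficiently small steps [7, 8]. It is also known that rare realizations can dominate the MSE [9], and that temporal dependence can destroy all stationary moments [10]. None of this decides whether the true limit can be found efficiently. A large state equation is an obstacle for one method only.

This paper proves that the obstacle applies to every method, within the input model of [1].

- Deciding stability is PSPACE-complete. Unless P = PSPACE, no polynomial-time rule gives a bound that is always safe and always within a factor $M^{1/2-\varepsilon}$ of $\beta_{\max}$. This holds for one coefficient and an input with very rare, very large impulses (Theorem 1).
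- For Gaussian input and each fixed filter length, computing $\beta_{\max}$ to relative accuracy $M^{-\varepsilon}$ is NP-hard. This holds even when the autocorrelation matrix is close to the identity (Theorem 2).

The closest hardness results concern Lyapunov exponents and joint spectral radii of freely chosen matrices [11, 12]. Mean-square stability, by contrast, reduces to an eigenvalue problem of polynomial size when the matrices follow an explicitly listed Markov chain [13]. Our reductions borrow two ideas: encoding computations in periodic or translation-invariant constraints [14, 15], and embedding graphs into circulants by means of Sidon-type sets [16]. The new step is to make a linearly filtered i.i.d. signal and the unmodified LMS recursion enforce such constraints.

Section 2 states the model and the computational problem. Section 3 recalls the classical test, and Section 4 derives the exact one. Section 5 states and proves the hardness results. Section 6 concludes.

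## 2. LMS Algorithm

Let $\boldsymbol x(k)=[x(k),\dots,x(k-N+1)]^T$ and $\overline{\boldsymbol x}(k)=[x(k-N),\dots,x(k-N-P+1)]^T$, where $P\ge0$ is the number of unmodeled coefficients. The reference signal is
$$d(k)=\boldsymbol x^T(k)\boldsymbol w^\star+\overline{\boldsymbol x}^T(k)\overline{\boldsymbol w}^\star+\nu(k).$$
Starting from a deterministic $\boldsymbol w(0)$, the algorithm computes
$$e(k)=d(k)-\boldsymbol w^T(k)\boldsymbol x(k),\qquad \boldsymbol w(k+1)=\boldsymbol w(k)+\beta\boldsymbol x(k)e(k).$$
As in [1], the input is
$$x(k)=\sum_{m=0}^{M-1}b_mu(k-m),$$
where the $b_m$ are not all zero and $u$ is i.i.d. and symmetric, with positive variance and finite moments of all orders. Hence $\boldsymbol R_x=\mathbb E[\boldsymbol x(k)\boldsymbol x^T(k)]$ is positive definite.

> *Noise Assumption* (`NA`). The noise $\nu$ is i.i.d. and independent of $u$, with mean zero and variance $0<\sigma_\nu^2<\infty$.

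A step size is *stable* if $\sup_k\mathbb E[e^2(k)]<\infty$. We define
$$\beta_{\max}=\sup\{\bar\beta\ge0:\text{ every }\beta\in(0,\bar\beta)\text{ is stable}\}.$$

An instance of the *stability problem* consists of $N$ in unary, the rational numbers $b_0,\dots,b_{M-1}$ and $\beta>0$, and the law of $u$. This law is unit-variance Gaussian, unit-variance Laplacian, or a finite list of rational values and probabilities. Proposition 2 shows that the answer does not depend on the plant, on $P$, on $\boldsymbol w(0)$ or on $\sigma_\nu^2$. To *approximate $\beta_{\max}$ within a factor $\alpha$* is to return a number in $[\beta_{\max}/\alpha,\beta_{\max}]$.

*Remark*: PSPACE is the class of problems solvable with polynomial memory. It contains NP, so P ≠ NP suffices to rule out polynomial-time algorithms in all the results below.

## 3. Classical Statistical Analysis

Under `IA`, the second moments evolve through an $N^2\times N^2$ matrix, and the stability condition can be written as [2]
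$$\beta\,\mathbb E[\boldsymbol x\boldsymbol x^T\otimes\boldsymbol x\boldsymbol x^T]\prec\boldsymbol R_x\otimes\boldsymbol I+\boldsymbol I\otimes\boldsymbol R_x .$$
This condition can be checked in polynomial time, and the step sizes that satisfy it form an interval. Theorem 1 shows that the exact problem differs in both respects.

## 4. Exact Expectation Analysis

Put $\boldsymbol A(k)=\boldsymbol I-\beta\boldsymbol x(k)\boldsymbol x^T(k)$, $\boldsymbol\Phi(k,j)=\boldsymbol A(k-1)\cdots\boldsymbol A(j)$ and $\boldsymbol\Phi_n=\boldsymbol\Phi(n,0)$. Define
$$J_n=\mathbb E\|\boldsymbol\Phi_n\|_F^2,\qquad \rho(\beta)=\limsup_{n\to\infty}J_n^{1/n}.$$

### 4.1. State Equations

Let $D=N+M$ and $\boldsymbol V_n=\mathbb E[\boldsymbol\Phi_n\boldsymbol\Phi_n^T\mid u(n-1),\dots,u(n-D)]$. Then $\boldsymbol V_0=\boldsymbol I$, and $\boldsymbol V_{n+1}$ is the average of $\boldsymbol A(n)\boldsymbol V_n\boldsymbol A(n)$ over $u(n-D)$. By induction, $\boldsymbol V_n$ is a matrix polynomial of degree at most $4i$ in $u(n-i)$. Its coefficients obey a time-invariant linear recursion, as in [1, 4, 5]. Thus
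$$J_n=\boldsymbol c^T\mathcal A^n\boldsymbol y_0,\tag{1}$$
where the dimension is at most $d_0=N^2(4D+1)^D$. For an instance of the stability problem, each entry of $\boldsymbol c$, $\mathcal A$ and $\boldsymbol y_0$ is computable in polynomial time. By (1), $J_n\to0$ if and only if $\rho(\beta)<1$.

**Proposition 1.** *Whether $\rho(\beta)<1$ can be decided in polynomial space.*

*Proof.* By Kronecker's theorem on Hankel matrices [17], the order $r$ of the minimal recurrence of $J_n$ is the largest $r\le d_0$ for which $\boldsymbol H_0=(J_{i+j})_{0\le i,j<r}$ is nonsingular. Its companion matrix is $\boldsymbol C=\boldsymbol H_0^{-1}(J_{i+j+1})_{0\le i,j<r}$. Thus $J_n\to0$ exactly when the spectral radius of $\boldsymbol C$ is below one. This holds exactly when $\boldsymbol X-\boldsymbol C^T\boldsymbol X\boldsymbol C=\boldsymbol I$ has a unique solution and that solution is positive definite.

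By Cramer's rule and Sylvester's criterion, the whole test is a fixed number of stages of rational matrix powers and determinants. These are computable in space polylogarithmic in their input length [18]. That length is $2^{\mathrm{poly}}$, and input bits can be recomputed when needed. ∎

### 4.2. Mean-Square Convergence

**Proposition 2.** *A step size $\beta>0$ is stable if and only if $\rho(\beta)<1$.*

*Proof.* Let $g$ be a fixed polynomial in finitely many samples of $u$. For all polynomials $F$ of degree at most $2D+2$ in each sample,
$$\mathbb E[g^2F^2]\le C\,\mathbb E[F^2],\tag{2}$$
with $C$ independent of $F$ and of the positions of the samples in $g$. Indeed, conditionally on the other samples, $F$ lies in a fixed finite-dimensional subspace of $L^2$, where multiplication by $g$ is bounded.

Put $h(k,j)=\boldsymbol x^T(k)\boldsymbol\Phi(k,j+1)\boldsymbol x(j)$ and $v(k)=\overline{\boldsymbol x}^T(k)\overline{\boldsymbol w}^\star+\nu(k)$. Then
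$$e(k)=v(k)+\boldsymbol x^T(k)\boldsymbol\Phi_k[\boldsymbol w^\star-\boldsymbol w(0)]-\beta\sum_{j=0}^{k-1}h(k,j)v(j).$$
By (2) and `NA`, the $j$-th summand has $L^2$ norm $O(J_{k-j-1}^{1/2})$, and the second term has $L^2$ norm $O(J_k^{1/2})$. So $\rho<1$ implies stability.

Conversely, `NA` gives $\mathbb E[e^2(k)]\ge\beta^2\sigma_\nu^2\sum_{j<k}\mathbb E[h^2(k,j)]$. By stationarity, stability forces $\mathbb E[h^2(k,j)]\to0$ as $k-j\to\infty$. Now use the telescoping identities
$$\boldsymbol\Phi_n=\boldsymbol\Phi_{n+D}+\beta\sum_{k=n}^{n+D-1}\boldsymbol x(k)\boldsymbol x^T(k)\boldsymbol\Phi_k,\qquad
\boldsymbol\Phi_k=\boldsymbol\Phi(k,1-D)+\beta\sum_{j=1-D}^{-1}\boldsymbol\Phi(k,j+1)\boldsymbol x(j)\boldsymbol x^T(j).$$
They express $\boldsymbol x^T(n+D)\boldsymbol\Phi_n\boldsymbol x(-D)$ as a fixed number of terms $g\,h(k,j)$ with $k-j>n$. By (2), its mean square tends to zero. Its three factors are independent, so that mean square is at least $\lambda_{\min}^2(\boldsymbol R_x)J_n$. Hence $J_n\to0$. ∎

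## 5. Results

**Theorem 1.** *The stability problem is PSPACE-complete. Moreover, fix $\varepsilon\in(0,1/2)$. For $N=1$ and four-valued $u$, it is PSPACE-hard to distinguish between the following cases:*

*(a) a given step size $\beta_0\le M^{-1/2+\varepsilon}$ is unstable, although every $\beta\in[1/2,1]$ is stable;*

*(b) every $\beta\in(0,1]$ is stable.*

**Theorem 2.** *Fix $N\ge1$ and $\varepsilon>0$, and let $u$ be standard Gaussian. Given the $b_m$ and $\beta_0$, it is NP-hard to distinguish between the following cases, even when $\|\boldsymbol R_x-\boldsymbol I\|\le\varepsilon$:*

*(a) $\beta_0$ is unstable;*

*(b) every $\beta\in(0,(1+M^{-\varepsilon})\beta_0]$ is stable.*

Since $\varepsilon$ is arbitrary, approximating $\beta_{\max}$ within a factor $M^{1/2-\varepsilon}$ is PSPACE-hard in the first setting. Approximating it within a factor $1+M^{-\varepsilon}$ is NP-hard in the second.

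Both proofs encode symbols $i\in\{1,\dots,q\}$ by the integers
$$\psi(i)=i+4qi^2+16q^3i^3 .$$
A sum of three such integers determines the first three power sums of their symbols, and hence the multiset of symbols. Two properties follow.

- **(A)** If $i\ne j$, then $\psi(i)-\psi(j)$ determines $(i,j)$.
- **(B)** If $\psi(i_1)+\psi(i_2)-\psi(j_1)-\psi(j_2)$ equals some $\psi(i)-\psi(j)$, then $\{i_1,i_2\}$ meets $\{j_1,j_2\}$.

Sections 5.1 and 5.2 prove Theorem 1, and Sections 5.3–5.5 prove Theorem 2. Auxiliary notation is local to each proof.

### 5.1. Packings That Simulate a Computation

An impulse of $u$ at time $t$ disturbs the input at the times $t+S$, where $S$ is the support of $(b_m)$. Call $\mathcal T\subset\mathbb Z$ a *packing* if the sets $t+S$, $t\in\mathcal T$, are disjoint. Equivalently, no nonzero difference of $\mathcal T$ lies in $S-S$. Define
$$\Pi_n(\lambda)=\sum_{\text{packings }\mathcal T\subset[1,n]}\lambda^{|\mathcal T|},\qquad \Xi(\lambda)=\limsup_n\Pi_n(\lambda)^{1/n}.$$

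**Lemma 1.** *Fix a language in PSPACE. From a word one can compute in polynomial time integers $R,W_0,H,C_0$, with $R$, $W_0$, $\log H$ and $\log C_0$ polynomially bounded, with the following property. For each integer $W\ge W_0$, put $Q=W^2$. In time polynomial in $W$ one can construct a set $S$ with $\min S=0$, $Q\le\max S<RQ$ and $2W\le|S|\le4W$, such that:*

*(i) $\Xi(\lambda)\le2\max(1,\lambda)^{2/Q}$;*

*(ii) if the word is accepted, there is a periodic packing of density $1/Q$;*

*(iii) if the word is rejected, then $\Xi(\lambda)\le1/\theta$ for every $\theta\in(0,1)$ satisfying*
$$C_0\max(1,\lambda\theta^Q)^H\,\theta^{Q/2}<1-\theta.\tag{3}$$

*Proof.* **The computation.** Take a deterministic machine for the language, with configurations of polynomial length $r_0$ and halting configurations that are fixed points. A *state* consists of a configuration and an $r_0$-bit counter, so it has $r=2r_0$ bits.

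While the counter is not maximal, a step advances the machine and increments the counter. At the maximal value, an accepting configuration is reset to the initial one with counter zero, and any other configuration *fails*. An accepted word thus gives a periodic orbit. For a rejected word, every orbit fails within $2^r$ steps.

Implement a step by $R\ge5$ gates of fan-in at most two, in topological order. The first $r$ gates hold the state, the last $r$ hold the next state, and one gate signals failure. Repeat this list periodically, letting each of the first $r$ gates copy the gate $r$ places before it. Every gate then reads only gates fewer than $R$ places earlier.

A *label* consists of a gate index in $\mathbb Z_R$, called its *phase*, and values for the inputs of that gate. Labels that signal failure are discarded, leaving $q\le4R$ labels. For $1\le h<R$, a pair $(\sigma,\sigma')$ is *$h$-admissible* if two conditions hold: the phase advances by $h$, and any input that $\sigma'$ reads from $h$ places earlier equals the output of $\sigma$. A sequence of labels is *valid* if all its pairs at lags $h<R$ are $h$-admissible.

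A valid sequence is determined by its length and its first $R$ labels. An accepted word gives a periodic bi-infinite valid sequence. For a rejected word, valid sequences have length at most $H=R(2^r+2)$. Put $C_0=2Hq^R$.

**The set $S$.** Let $c=\psi(q)$ and $W_0=100c^2R$. Put
$$\Delta_h=\{hQ+\psi(\sigma')-\psi(\sigma):(\sigma,\sigma')\text{ is }h\text{-admissible}\}.$$
List as $d_1,d_2,\dots$ the integers $hQ+j\notin\Delta_h$ with $1\le h<R$ and $|j|\le3c$. There are at most $7cR$ of them. Let $S$ be the union of the following *pieces*:

- the integer interval $[0,W]$;
- the single points $jW-c-1$ for $2\le j\le W$;
- the single points $Q+jW+c+1$ for $1\le j<W$;
- the pairs $\{W+10ci,\ W+10ci+d_i\}$.

The size bounds are immediate. Modulo $Q$, elements of different pieces are more than $c$ apart. Also, $S-S$ contains every $d_i$ and both intervals $[0,Q-c-1]$ and $[Q+c+1,\,2Q-W+c+1]$.

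A gap between consecutive points of a packing is therefore either *short*, meaning that it lies in $\Delta_1$, or *long*, meaning that it exceeds $2Q-W+c$. All gaps exceed $Q/2$, which gives (i).

**Accepted words.** For a periodic valid sequence, take $t_i=iQ+\psi(\sigma_i)$. A positive difference of these points has the form $hQ+j$ with $h\ge1$ and $|j|<c$. If it lay in $S-S$, it would arise within one piece, and so would be a listed integer $d_{i'}$. But then $h<R$, and validity puts the difference in $\Delta_h$, a contradiction. This proves (ii).

**Rigidity.** A *run* is a maximal string of points of a packing joined by short gaps. Write its $i$-th gap as $Q+\psi(\sigma_i')-\psi(\sigma_i)$, with $(\sigma_i,\sigma_i')$ 1-admissible. Sums of two or three consecutive gaps are within $3c$ of $2Q$ or $3Q$, so they lie in $\Delta_2$ or $\Delta_3$. By (B), either $\sigma_i'=\sigma_{i+1}$, a *forward* link, or $\sigma_{i+1}'=\sigma_i$, a *backward* link.

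The two kinds of link cannot be adjacent. If a forward link precedes a backward one, then $\sigma_1'=\sigma_2=\sigma_3'$, and the three gaps sum to
$$3Q+\psi(\sigma_2')+\psi(\sigma_2)-\psi(\sigma_1)-\psi(\sigma_3).$$
These labels have relative phases $1,0,-1,-1$, contradicting (B). In the opposite order, $\sigma_1=\sigma_2'=\sigma_3$, and the sum is
$$3Q+\psi(\sigma_1')+\psi(\sigma_3')-\psi(\sigma_2')-\psi(\sigma_2).$$
The relative phases $1,1,0,-1$ again contradict (B).

Up to translation and reflection, a run thus has the form $t_i=iQ+\psi(\tau_i)$, where the labels $\tau_i$ have consecutive phases. For $1\le h<R$ we have $t_{i+h}-t_i\in\Delta_h$ and $\tau_i\ne\tau_{i+h}$. By (A), the sequence $(\tau_i)$ is valid.

**Rejected words.** There are now at most $C_0$ runs up to translation, each with at most $H$ points. A run of $j$ points together with the following long gap has length at least $jQ+Q/2$. Give such a unit the weight $\lambda^j\theta^{\text{length}}$. By (3), the weights of all possible units sum to less than one.

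A nonempty packing of $[1,n]$ consists of an empty stretch, a sequence of units, a last run and another empty stretch. Hence $\sum_n\theta^n\Pi_n(\lambda)<\infty$, which proves (iii). ∎

### 5.2. Stability Analysis for Impulsive Input

Membership in PSPACE follows from Propositions 1 and 2. For hardness we tune the probability of an impulse so that only an unending run can offset the contraction of the filter.

Apply Lemma 1 with a polynomially bounded $W\ge W_0$ such that
$$400\,WC_0\exp(-W/100)<1,\qquad W^{2\varepsilon}\ge4\sqrt R.\tag{4}$$
Let $M=\max S+1$ and define
$$s=|S|,\qquad f=\frac sQ,\qquad \eta=\frac1{QH},\qquad \mu=\frac{(1+\eta)^Q}{f^{2s}(1-f)^{2(Q-s)}}.$$
Then $2/W\le f\le4/W\le M^{-1/2+\varepsilon}$, $f<10^{-3}$ and $\mu\le(3/f)^{2s}$. We take $\beta_0=f$.

For a large integer $Z$, define $p$ by $p/(1-p)=\mu Z^{-4(s+1)}$. Let $u$ be symmetric, with $|u|=Z^2$ with probability $p$ and $|u|=1$ otherwise. Set $b_0=1$, $b_m=1/Z$ for $m\in S\setminus\{0\}$, and all other $b_m=0$. With $\zeta=s/Z$ and $\epsilon_0=(900/(fZ^2))^2$, we require
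$$\zeta\le\tfrac1{100},\quad fZ\ge100,\quad(1+6\zeta)^2(1+4^s\mu\epsilon_0)\le1+\tfrac\eta2,\quad(1-p)(1-6\zeta)^2(1+\eta)>1.\tag{5}$$
A polynomial number of bits suffices for $Z$.

Let $\mathcal T$ be the set of times at which $|u|=Z^2$, and let $j(k)$ count the $t\in\mathcal T$ with $k\in t+S$. Put $X(k)=Z^{\,j(k)+\mathbf 1_{\mathcal T}(k)}$. Inspecting the moving average gives
$$\bigl|\,|x(k)|/X(k)-1\bigr|\le\zeta\ \text{ if }j(k)\le1,\qquad |x(k)|\le X(k)(3/Z)^{j(k)-1}\ \text{ if }j(k)\ge2.\tag{6}$$
Also $|x(k)|\le2Z^2$ always, and $|x(k)|\le3^{j(k)}Z$ for $k\notin\mathcal T$.

Here $J_n=\mathbb E\prod_{k=0}^{n-1}(1-\beta x^2(k))^2$, and we restrict $\mathcal T$ to the $n+M-1$ relevant times. The ends of this window contribute only factors bounded independently of $n$, which do not affect $\rho$.

**Small steps are stable.** If $\beta\le1/(4Z^4)$, every factor of the product is at most one. Those at multiples of $M$ are i.i.d. with mean below one, so $\rho<1$.

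Now let $1/(4Z^4)\le\beta\le f/100$. Then $|1-\beta x^2(k)|$ is at most $1-\beta/2$ if $j(k)=0$, at most $4\beta Z^4$ if $k\in\mathcal T$, and at most $(9fZ^2/100)^{j(k)}$ otherwise. Since $1-\beta/2\ge9/10$, the product is at most $(1-\beta/2)^{2n}\Gamma^{|\mathcal T|}$, where
$$\Gamma=20\beta^2Z^{4(s+1)}(f/10)^{2(s-1)}.$$
We have $p\Gamma\le20\beta f^{-1}(0.3)^{2s}\le\beta/2$. Hence $\rho\le(1-\beta/2)^2(1+\beta/2)<1$.

**Larger steps are governed by packings.** Let $f/100\le\beta\le1$, and put
$$a=\max(1-\beta,\tfrac12),\qquad\lambda=\mu(\beta/a)^{2s}\le4^s\mu .$$
Use (6), together with $|1-\beta x^2|\le\max(1,\beta x^2)$ when $j(k)\ge1$. This gives, for every $k$,
$$(1-\beta x^2(k))^2\le(1+6\zeta)^2a^2(\beta/a)^{2j(k)}X^4(k)\,\epsilon_0^{\max(j(k)-1,0)}.$$
Multiply over $k$ and average over $\mathcal T$. The powers of $Z$ cancel against those in $p/(1-p)$, leaving
$$J_n\le O(1)\,(1+6\zeta)^{2n}a^{2n}\sum_{\mathcal T}\lambda^{|\mathcal T|}\epsilon_0^{\,s|\mathcal T|-|\mathcal T+S|}.$$
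If $\mathcal T_0$ is a maximal packing contained in $\mathcal T$, then $s|\mathcal T|-|\mathcal T+S|\ge|\mathcal T\setminus\mathcal T_0|$. The sum is therefore at most $\Pi_{n+M}(\lambda)(1+\lambda\epsilon_0)^{n+M}$. By (5),
$$\rho(\beta)\le(1+\eta/2)\,a^2\,\Xi(\lambda).\tag{7}$$
For $\beta\in[1/2,1]$, Lemma 1(i) gives $\rho\le\frac12(1+\eta/2)(6/f)^{4f}<1$, whatever the word.

**Rejected words.** On $(0,1/2]$ the function $\beta^sa^{Q-s}$ is maximal at $\beta=f$, where it is at least $(f/3)^s$. On $[1/2,1]$ it is at most $2^{s-Q}$, which is smaller. Thus $\lambda a^{2Q}\le(1+\eta)^Q$.

Take $\theta=(1+\eta)a^2\le1-f/100$. Then
$$\max(1,\lambda\theta^Q)^H\le(1+\eta)^{2QH}<8,\qquad \frac{\theta^{Q/2}}{1-\theta}\le50W\exp(-W/100).$$
So (4) implies (3). Lemma 1(iii) and (7) give $\rho\le(1+\eta/2)/(1+\eta)<1$ on $[f/100,1]$. Together with the small steps, this is case (b).

**Accepted words.** Let $\beta=f$, and keep only the event that $\mathcal T$ coincides on the window with the packing of Lemma 1(ii). Then $j(k)\le1$. By (5) and (6), $|1-\beta x^2(k)|$ is at least $(1-6\zeta)a$ when $j(k)=0$, and at least $(1-6\zeta)\beta X^2(k)$ when $j(k)=1$. Therefore
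$$\rho(f)\ge(1-p)(1-6\zeta)^2a^2\lambda^{1/Q}=(1-p)(1-6\zeta)^2(1+\eta)>1.$$
This is case (a). Since PSPACE is closed under complement, Theorem 1 follows. ∎

### 5.3. A Hard Quadratic Form

For Gaussian input, the role of the impulses will be played by rare, slowly varying excursions. The most damaging ones take essentially three values. Call a vector *ternary* if its entries lie in $\{0,\pm1\}$.

**Lemma 2.** *From a graph on $q$ vertices and an integer $3\le\ell\le q$, one can compute in polynomial time a rational symmetric circulant matrix $\boldsymbol\Omega$ of order $n_0$, with $\|\boldsymbol\Omega\|\le1$, and a rational $\gamma\in(0,1/(2n_0)]$, with $1/\gamma$ polynomially bounded, such that:*

*(i) if the graph has an $\ell$-clique, some ternary $z^\star\neq0$ satisfies $z^{\star T}\boldsymbol\Omega z^\star\ge\gamma\|z^\star\|^2$;*

*(ii) otherwise every ternary $z$ satisfies $z^T\boldsymbol\Omega z\le-\gamma\|z\|^2$.*

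*Proof.* Choose a polynomially bounded prime $m>3\psi(q)$. Let $\mathcal D\subset\mathbb Z_m$ consist of the differences $\psi(i)-\psi(j)$ over adjacent vertices $i,j$. Properties (A) and (B) hold modulo $m$, and $|\mathcal D|\le m/3$.

As in [16], an $\ell$-clique exists exactly when some $\theta_1,\dots,\theta_\ell\in\mathbb Z_m$ have all pairwise differences in $\mathcal D$. A clique clearly gives such elements. Conversely, write $\theta_i-\theta_1=\psi(a_i)-\psi(a_i')$ for $i\ge2$, with $a_i,a_i'$ adjacent. By (B), any two of the distinct pairs $(a_i,a_i')$ agree in one coordinate, so all of them agree in the same coordinate. By (A), that common vertex and the $\ell-1$ other vertices form a clique.

For ternary $z$ on $\mathbb Z_m$, put $v(\theta)=z(\theta)+z(\theta+1)$ and
$$E(z)=(m-1)\|v\|^2-2\|z\|^2 .$$
If $z$ has no zero, then $\|v\|^2\ge4$ because $m$ is odd, so $E(z)>0$. If $z\ne0$ has a zero, then $\|v\|^2\ge2$ and $\|z\|^2\le m-1$. Thus $E(z)$ is a nonnegative integer. For $z\neq0$ it vanishes exactly when $z$ has one zero and alternates in sign along the rest of the cycle. In that case $v=\pm(\delta_\theta-\delta_{\theta+1})$, and every sign and every $\theta$ occur.

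Let $g=1$ on $\mathcal D$ and $g=-|\mathcal D|/(m-|\mathcal D|)\in[-\frac12,0]$ elsewhere. Since $g$ is even and sums to zero, the equations
$$2\chi(\theta)-\chi(\theta+1)-\chi(\theta-1)=g(\theta),\qquad\chi(0)=0,$$
have an even rational solution, and $|\chi|\le m^2$. For an array $z=(z_1,\dots,z_\ell)$ with rows indexed by $\mathbb Z_\ell$, define
$$\mathcal Q(z)=\sum_{i\ne j}\langle v_i,\chi*v_j\rangle-\Bigl(\ell-1-\frac1{2\ell}\Bigr)\frac{\|z\|^2}{m-1}-(4\ell^2m^4+1)\sum_iE(z_i).$$

Let $z\ne0$ be ternary. If some $E(z_i)>0$, then $\mathcal Q(z)\le-1$. Otherwise, with $\ell'\ge1$ nonzero rows,
$$\mathcal Q(z)=\sum_{i\ne j}\pm g(\theta_i-\theta_j)-\ell'\Bigl(\ell-1-\frac1{2\ell}\Bigr),$$
where the sum runs over those rows. This is at most $-1/2$ if $\ell'<\ell$ or if some $\theta_i-\theta_j\notin\mathcal D$. A clique, with all signs positive, gives $1/2$.

The form is invariant under translations of the cyclic group $\mathbb Z_\ell\times\mathbb Z_m$, so its matrix is circulant of order $n_0=\ell m$. Divide it by a polynomially bounded integer $\Gamma$ that bounds its absolute row sums, and take $\gamma=1/(2n_0\Gamma)$. ∎

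Now let $\varphi(t)=\log\max(1,t-1)$. This function is 1-Lipschitz, and
$$\log\|\boldsymbol A(k)\|\le\varphi(\beta\|\boldsymbol x(k)\|^2).$$
The ratio $\varphi(t)/t$ has maximum $\kappa\approx0.278$, attained only at the root $t=\tau^2\approx4.59$ of $\log(t-1)=t/(t-1)$. By the Hermite–Lindemann theorem, $\tau^2$ is transcendental. The function $\kappa y^2-\varphi(y^2)$ grows quadratically and vanishes only at $0,\pm\tau$, where its second derivative is positive. Hence, for some rational $c_0\in(0,1)$,
$$\kappa y^2-\varphi(y^2)\ge c_0\operatorname{dist}(y,\{0,\pm\tau\})^2\qquad(y\in\mathbb R).\tag{8}$$

**The coloring filter.** From now on, $C$ and $c$ denote positive constants depending only on $N$. Put $\delta=c_0\gamma/36$ and $\eta=\delta\gamma$. Choose a polynomially bounded integer
$$G\ge\max\{C_1\eta^{-6},\ (8/\eta)^{1/\varepsilon},\ 8N/\varepsilon\},$$
where $C_1=C_1(N)$ is sufficiently large. Set $L=G^3$ and $K=G^7$.

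Define a symmetric finite filter $T$ on $\ell^2(\mathbb Z)$ by
$$\langle y,Ty\rangle=\frac1{n_0}\sum_{t\in\mathbb Z}y_t^T\boldsymbol\Omega\,y_t,\qquad y_t=[y(t),y(t+K),\dots,y(t+(n_0-1)K)]^T.$$
Then $\|T\|\le1$. Identifying filters with their frequency responses, put
$$F=1+\delta T,\qquad\Lambda(\omega)=\Bigl|\frac1L\sum_{j=0}^{L-1}e^{\mathrm ij\omega}\Bigr|^2,\qquad B=1+G\Lambda F.$$
The input is $x=Bu$. A delay makes $B$ causal without changing the law of $x$. Its coefficients are rational, and we list $M=2(n_0-1)K+2L-1$ of them, so $G\le M\le G^8$.

We have $1\le B\le2G$ and $0\le B^2-1\le8G^2\Lambda$, and $\Lambda$ has mean $1/L$. So every covariance of $x$ differs from that of unit white noise by at most $8/G$. In particular $\|\boldsymbol R_x-\boldsymbol I\|\le\varepsilon$.

Write $\xi=4\kappa NG^2\beta$, and choose a rational $\beta_0$ with $1\le\xi\le1+\eta/16$. Since $M^{-\varepsilon}\le\eta/8$ and the clique problem is NP-hard, Theorem 2 follows from two claims:

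- without an $\ell$-clique, $\rho<1$ whenever $0<\xi\le1+\eta/4$;
- with an $\ell$-clique, $\rho(\beta_0)>1$.

### 5.4. Gaussian Input: Stability Without a Clique

**Deterministic excursions.** Given $y\in\ell^2$, round each entry to the nearest point of $\{0,\pm\tau\}$, and write $y=\tau z+d$. Then $\|d\|\le\|y\|$. Lemma 2(ii) gives $\langle z,(T+\gamma)z\rangle\le0$, so
$$\langle y,(T+\gamma)y\rangle\le6\|y\|\|d\|\le\tfrac\gamma2\|y\|^2+\tfrac{18}\gamma\|d\|^2 .$$
Using $(1+t)^{-2}\ge1-2t$, (8) and the choice of $\delta$, we obtain
$$\kappa\|F^{-1}y\|^2\ge\kappa\|y\|^2-2\kappa\delta\langle y,Ty\rangle\ge\sum_k\varphi(y^2(k))+\kappa\eta\|y\|^2\ge(1+\eta)\sum_k\varphi(y^2(k)).\tag{9}$$

For $h\in\ell^2$, let $\boldsymbol x_h(k)$ be the input vectors formed from $Bh$. Since $|1-e^{\mathrm i\omega}|\Lambda(\omega)\le2/L$, the sequence $\boldsymbol x_h(k)$ differs from $G(F\Lambda h)(k)[1,\dots,1]^T$ by at most $C\|h\|$ in $\ell^2$. Both sequences have norm at most $CG\|h\|$. Apply (9) to $y=\sqrt{\beta N}\,GF\Lambda h$ and use the Lipschitz property of $\varphi$:
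$$\sum_k\varphi(\beta\|\boldsymbol x_h(k)\|^2)\le\Bigl(\frac{\xi}{4(1+\eta)}+\frac CG\Bigr)\|h\|^2\le\frac{1-\eta/2}4\|h\|^2.\tag{10}$$
Also, $B\le2G$ gives $\sum_k\beta\|\boldsymbol x_h(k)\|^2\le4\|h\|^2$.

**Random excursions.** Let $\alpha=\eta/192$. For all vectors $\boldsymbol a,\boldsymbol v$,
$$\varphi(\|\boldsymbol a+\boldsymbol v\|^2)\le\varphi(\|\boldsymbol a\|^2)+3\alpha\|\boldsymbol a\|^2+2\alpha^{-11}\|\boldsymbol v\|^{12}.\tag{11}$$
To see this, consider the increment $\|\boldsymbol a+\boldsymbol v\|^2-\|\boldsymbol a\|^2$. If $\|\boldsymbol v\|>\alpha$, it is at most $\alpha\|\boldsymbol a\|^2+2\|\boldsymbol v\|^2/\alpha$. If $\|\boldsymbol v\|\le\alpha$ and $\|\boldsymbol a\|>1$, it is at most $3\alpha\|\boldsymbol a\|^2$. In the remaining case the left side of (11) is zero.

Regard $\Psi(u)=\sum_{k=0}^{n-1}\varphi(\beta\|\boldsymbol x(k)\|^2)$ as a function of finitely many samples of $u$. By (10) and (11),
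$$\Psi(u+h)\le\frac{1-\eta/4}4\|h\|^2+2\alpha^{-11}\beta^6\sum_{k=0}^{n-1}\|\boldsymbol x(k)\|^{12}.$$
The dual form [20] of Talagrand's transportation inequality [19] states that, for a standard Gaussian vector $u$ and a continuous function $g$ of at most linear growth,
$$\log\mathbb E\,e^{g(u)}\le\mathbb E\sup_h\{g(u+h)-\tfrac12\|h\|^2\}.$$
Apply it to $g=2p\Psi$, where $1/p=1-\eta/4$. Since $\mathbb E\|\boldsymbol x(k)\|^{12}\le C$,
$$p^{-1}\log\mathbb E\,e^{2p\Psi}\le Cn\beta^6\eta^{-11}.\tag{12}$$

**Contraction.** Put $Y=\|\boldsymbol\Phi_n\|e^{-\Psi}\le1$. Take $N$ consecutive iterations from each block of $M+2N$. These groups depend on disjoint samples of $u$.

A group involves $2N-1$ input samples, whose covariance lies between $\boldsymbol I$ and $2\boldsymbol I$. With probability at least $c$, they are so close to a centered unit impulse that $\|\boldsymbol x(k)\|\le2$ and $\sum\boldsymbol x(k)\boldsymbol x^T(k)\succeq\frac34\boldsymbol I$ on the group. The group then contributes nothing to $\Psi$, and its product has norm at most $1-\frac34\beta+C\beta^2\le1-\beta/2$. Consequently
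$$\mathbb EY\le(1-c\beta)^{\lfloor n/(M+2N)\rfloor}.$$
Hölder's inequality and $Y\le1$ give $\mathbb E\|\boldsymbol\Phi_n\|^2\le(\mathbb Ee^{2p\Psi})^{1/p}(\mathbb EY)^{\eta/4}$. With (12),
$$\log\rho\le C\beta^6\eta^{-11}-c\eta\beta/M\le\beta\,(CG^{-10}\eta^{-11}-c\eta G^{-8})<0 .$$

### 5.5. Gaussian Input: Instability With a Clique

Let $\beta=\beta_0$, and rotate $z^\star$ so that its last entry is nonzero. For a multiple $n$ of $n_0K$, put $z(t)=z^\star(\lfloor t/K\rfloor\bmod n_0)$ on $0\le t<n$, and $z=0$ elsewhere. Then $\|z\|^2\ge n/n_0\ge\eta n$.

Below, $O(1)$ is independent of $n$. Lemma 2(i) gives $\langle z,Tz\rangle\ge\gamma\|z\|^2-O(1)$. Since $(1+t)^{-2}\le1-2t+8t^2$ for $|t|\le1/2$,
$$\|F^{-1}z\|^2\le(1-\eta)\|z\|^2+O(1).\tag{13}$$
Let $y=\tau z/\sqrt{\beta N}$, and write $\boldsymbol\Phi_n[y]$ for the product generated by the input $y$.

**Growth along $y$.** Let $\boldsymbol q=N^{-1/2}[1,\dots,1]^T$. In each nonzero block of length $K$, the last $K-N+1$ factors equal $\boldsymbol I-\tau^2\boldsymbol q\boldsymbol q^T$. Call these factors a *plateau*. The product $\boldsymbol\Theta$ of the factors between two plateaus, or before the first, belongs to a finite list depending only on $N$. The number $\boldsymbol q^T\boldsymbol\Theta\boldsymbol q$ is a rational polynomial in $\tau^2$ with constant term one. It is nonzero because $\tau^2$ is transcendental.

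Consider a vector in a sufficiently narrow fixed cone around $\pm\boldsymbol q$. The matrix $\boldsymbol\Theta$ multiplies the magnitude of its $\boldsymbol q$-component by at least $c$, and its norm by at most $C$. The next plateau multiplies that magnitude by $(\tau^2-1)^{K-N+1}$ and fixes the orthogonal part, which returns the vector to the cone. There are $\|z\|^2/K$ plateaus, and $\log(\tau^2-1)=\kappa\tau^2$. Starting from $\boldsymbol q$, we obtain
$$\log\|\boldsymbol\Phi_n[y]\|\ge\kappa\tau^2\|z\|^2-Cn/K.\tag{14}$$

**The growth survives the fluctuations.** Let $\boldsymbol\Sigma$ be the covariance of the $n+N-1$ relevant samples of $x$. For complex $t$, put
$$U(t)=\mathbb E\log\|\boldsymbol\Phi_n[y+tx]\|.$$
The matrix is a polynomial in $t$, so $U$ is subharmonic. For $|t|\le4$, the logarithm of the norm of its $k$-th factor is at most
$$\varphi(\beta\|\boldsymbol y(k)\|^2)+8\beta\|\boldsymbol y(k)\|\|\boldsymbol x(k)\|+16\beta\|\boldsymbol x(k)\|^2,$$
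where $\boldsymbol y(k)$ is the input vector formed from $y$. Therefore $U(t)\le\bar U:=\kappa\tau^2\|z\|^2+Cn/G$ on $|t|\le4$. By (14), $\bar U-U(0)\le Cn/G$.

Substitute $t=1+(\zeta+\zeta^{-1})/(2G)$, and let $\mathcal M(r)$ be the maximum of $U$ on $|\zeta|=r$. By the three-circles theorem, $\mathcal M$ is convex in $\log r$. The unit circle maps onto $[1-1/G,1+1/G]$. The value $t=0$ occurs at a radius $r_0\in[1,2G]$, and $\mathcal M(4G)\le\bar U$. Convexity gives
$$\bar U-\mathcal M(1)\le\frac{\log4G}{\log2}\,(\bar U-U(0)).$$
So some real $t$ with $|t-1|\le1/G$ satisfies
$$U(t)\ge\kappa\tau^2\|z\|^2-Cn\,\frac{\log G}G.\tag{15}$$

**The cost of the excursion.** Apply Jensen's inequality after changing the input law from $\mathcal N(0,\boldsymbol\Sigma)$ to $\mathcal N(y,t^2\boldsymbol\Sigma)$:
$$\log J_n\ge2U(t)-\tfrac12y^T\boldsymbol\Sigma^{-1}y-\tfrac12(n+N-1)(t^2-1-2\log t).\tag{16}$$
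The last subtracted term is at most $Cn/G^2$. The quantity $y^T\boldsymbol\Sigma^{-1}y$ is the least $\|h\|^2$ for which $Bh=y$ on the window, so it is at most $\|B^{-1}y\|^2$. At every frequency,
$$\frac1B=\frac\Lambda B+\frac{1-\Lambda}B\le\frac1{GF}+(1-\Lambda).$$
The sequence $(1-\Lambda)z$ is bounded by two and vanishes farther than $L$ from the block boundaries. Its squared norm is thus at most $CnL/K=Cn/G^4$. Using (13) and $\xi\ge1$,
$$\tfrac12y^T\boldsymbol\Sigma^{-1}y\le\frac{2\kappa\tau^2}\xi\bigl(\|F^{-1}z\|+C\sqrt n/G\bigr)^2\le2\kappa\tau^2(1-\eta)\|z\|^2+Cn/G+O(1).$$
Insert this bound and (15) into (16), and let $n\to\infty$:
$$\log\rho(\beta_0)\ge2\kappa\tau^2\eta^2-C\,\frac{\log G}G>0 .$$
This completes the proof of Theorem 2. ∎

## 6. Conclusions

In the moving average model of exact expectation analysis, removing the independence assumption turns the stability test for the LMS algorithm from a polynomial-time problem into a PSPACE-complete one. Unless P = PSPACE, every polynomial-time step size rule that is always safe is sometimes conservative by a factor $M^{1/2-\varepsilon}$. The same construction shows that reducing a stable step size can cause mean-square divergence, so bisection on $\beta$ need not find $\beta_{\max}$. For Gaussian input, accurate computation of the limit remains NP-hard at every fixed filter length.

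These results rely on a growing input memory, and Theorem 1 also uses impulses of exponentially large amplitude. Three questions are not settled here: the complexity for white input with growing $N$, whether the Gaussian problem is PSPACE-hard, and whether the Gaussian limit can be computed in polynomial time to every fixed relative accuracy.
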